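# How Fast Do Soft Decrement Operators Forget?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decrement operators carry out a contraction in several steps, and they were proposed as building blocks for the fading of beliefs. We ask how fast a belief fades when the decrements are not aimed at it, each input being drawn uniformly from the current beliefs. We consider soft decrement operators, which obey the semantic postulates of Sauerwald and Beierle on believed inputs and never reverse a strict preference. Let $M$ be the number of implausible worlds that rank no worse than the best counter-models of the belief. If no layer of implausible worlds has more than $\ln M$ members, then under every soft decrement operator the belief survives for $(2+o(1))M/\ln M$ steps, in probability and in mean. The bound $\ln M$ on the layers cannot be raised by a constant factor. On linear orders, random decrements therefore remove a deep belief faster than decrements with the belief itself, by an unbounded factor.

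## 1 Introduction

An agent has to be able to give up beliefs as well as to acquire them. The AGM theory [1] describes the removal of a belief as a single act of contraction. Darwiche and Pearl [3] moved the theory to epistemic states, which carry a plausibility order on worlds and can be changed repeatedly.

Gradual change was introduced into this framework by the improvement operators of Konieczny and Pino Pérez [8], which were classified further in [7]. Sauerwald and Beierle [13] defined the counterpart for contraction, the decrement operators. One of their motives is the slow fading of beliefs over time. Their success condition, however, concerns an agent who decrements the same formula again and again. It does not say what becomes of a belief while the agent is decrementing other things.

This article answers that question for inputs chosen uniformly at random, and for the *soft* operators, under which no world overtakes another in a single step. One would expect a belief of rank $k$ to last for about $2k$ steps, since a counter-model is moved down in every second step. This is wrong on almost all plausibility orders. Random decrements compress the order, and the lifetime of a deep belief is governed by the number of worlds in front of its counter-models instead of the number of layers.

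Earlier work on long sequences of changes has other aims. Borges et al. [2] examine the iteration of improvement operators on rational rankings. Schwind, Everaere and Konieczny [14] prove that a class of improvement operators converges to the truth when enough inputs are correct. Liberatore [9] asks which states can be reached by sequences of revisions. We know of no earlier estimate of lifetimes under random decrements.

The closest mathematical relative is Ritort's backgammon model [11] from statistical physics. At zero temperature its particles move between boxes, emptied boxes are never refilled, and the occupancy of the remaining boxes grows logarithmically [4,12]. The same mechanism produces the logarithm here. In that model a particle may jump to any occupied box, which leads to closed evolution equations. Our worlds move only between neighbouring layers, and the operator may resolve certain ties according to its whole epistemic state, so we use a different argument.

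The contributions of this article are:

- An upper bound of $(2+o(1))M/\ln M$ on the expected lifetime of a belief, for every soft decrement operator and every state. Here $M$ counts the implausible worlds up to the rank of the best counter-models.
- A matching lower bound when the layers of implausible worlds have at most $\ln M$ members, and a proof that this threshold is sharp.
- For states with thin layers, which include almost all total preorders, the time until everything is forgotten and the forgetting curve.

Section 2 recalls the background and Section 3 introduces soft decrement operators. Section 4 states the main theorems, and Section 5 applies them to specific states. Section 6 lists open questions. The proofs are given in the appendix.

## 2 Background

Let $\Sigma$ be a finite propositional signature and $\Omega$ its set of worlds. For a total preorder $\le$ on $\Omega$, we write $<$ for its strict part, and $\omega\ll\omega'$ if $\omega<\omega'$ with no world strictly in between. We put $z_+=\max\{z,0\}$.

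### 2.1 Epistemic States and Ranks

Each epistemic state $\Psi$ has a consistent, deductively closed belief set $\mathrm{Bel}(\Psi)$. Its models form the set $[\![\Psi]\!]$ of *plausible* worlds, and the other worlds are *implausible*. A *faithful assignment* gives each $\Psi$ a total preorder $\le_\Psi$ whose minimal worlds are the plausible ones.

The equivalence classes of $\le_\Psi$, in increasing order, are the *layers* $L_0=[\![\Psi]\!],L_1,L_2,\dots$. A world in $L_i$ has *rank* $\kappa_\Psi(\omega)=i$. The *width* of $\Psi$ is $\max_{i\ge1}|L_i|$.

### 2.2 Decrement Operators

Let $\circ$ map a state and a formula to a state, and abbreviate $\le_\Psi$ and $\le_{\Psi\circ\alpha}$ by $\le$ and $\le'$. The semantic postulates of [13] are the following, where $\omega_1\models\neg\alpha$ and $\omega_2\models\alpha$.

- **(DR8)** $\le$ and $\le'$ agree on the models of $\alpha$.
- **(DR9)** $\le$ and $\le'$ agree on the models of $\neg\alpha$.
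- **(DR10)** $\omega_1\le\omega_2$ implies $\omega_1\le'\omega_2$.
- **(DR11)** $\omega_1<\omega_2$ implies $\omega_1<'\omega_2$.
- **(DR12)** $\omega_2\ll\omega_1$ implies $\omega_1\le'\omega_2$.
- **(DR13)** $\omega_2\in L_0$ implies $\omega_2\le'\omega_1$.

In [13] they are stated for all inputs. We require them only for $\alpha\in\mathrm{Bel}(\Psi)$, the only inputs that we use. Some restriction is necessary. If $L_0$ contains a counter-model $\omega_0$ and a model $\omega_2$, and $L_1$ contains a counter-model $\omega_1$, then (DR9), (DR12) and (DR13) demand $\omega_0<'\omega_1\le'\omega_2\le'\omega_0$.

## 3 Soft Decrement Operators

The postulate (DR12) forces counter-models to advance, but it allows them to jump over many layers. We exclude such jumps by the counterpart of the condition that defines soft improvement operators [7].

**Definition 1 (Soft Decrement Operator).** An operator $\circ$, together with a faithful assignment, is a *soft decrement operator* if for all $\Psi$ and all $\alpha\in\mathrm{Bel}(\Psi)$ it satisfies (DR8)–(DR13) and:

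- **(soft)** If $\omega_1\models\neg\alpha$ and $\omega_2\models\alpha$, then $\omega_2<\omega_1$ implies $\omega_2\le'\omega_1$.

*Example 1.* Take the total preorders as states, and let inputs that are not believed change nothing. For a believed input, let $\circ_1$ lower the rank of each counter-model by one and then delete the empty layers.

Let $\circ_2$ do the same, except that it reunites the two parts of $L_i$ whenever $L_{i-1}$ has no model and $L_{i+1}$ has no counter-model. This affects only ties, namely those at the frontal worlds of [13].

Both operators are soft. On believed inputs they satisfy the type-1 and the type-2 postulate of [13], respectively. An operator is also soft if it decides each frontal tie separately, by any rule.

Every soft step is a shift followed by a merging of neighbouring positions.

**Proposition 1.** *Let $\circ$ be a soft decrement operator and $\alpha\in\mathrm{Bel}(\Psi)$. Put $\xi(\omega)=1$ for the counter-models of $\alpha$ and $\xi(\omega)=0$ for its models. There is a map $\pi$ from $\mathbb Z$ onto the ranks of $\Psi\circ\alpha$, with $\pi(i)=0$ for $i\le0$ and $\pi(i)-\pi(i-1)\in\{0,1\}$ for all $i$, such that*
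$$\kappa_{\Psi\circ\alpha}(\omega)=\pi\bigl(\kappa_\Psi(\omega)-\xi(\omega)\bigr).$$

We use two measures of how firmly a belief is held.

**Definition 2 (Rank and Depth).** Let $\gamma\in\mathrm{Bel}(\Psi)$ be non-tautological. Its *rank* $k$ is the least rank of a counter-model of $\gamma$. Its *depth* is $M=|L_1|+\dots+|L_k|$.

The rank determines how long intentional forgetting takes.

**Proposition 2.** *Under a soft decrement operator, a belief $\gamma$ of rank $k$ is lost after exactly $k$ consecutive decrements with $\gamma$.*

## 4 The Lifetime of a Belief

Fix one formula in each class of equivalent formulas.

**Definition 3 (Lifetime).** The *random run* from $\Psi$ is given by $\Psi_0=\Psi$ and $\Psi_{t+1}=\Psi_t\circ\alpha_t$, where $\alpha_t$ is drawn uniformly from the fixed formulas in $\mathrm{Bel}(\Psi_t)$. The *lifetime* of a non-tautological belief $\gamma$ is
$$\tau(\gamma)=\min\{t:\gamma\notin\mathrm{Bel}(\Psi_t)\}.$$

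Thus each implausible world is a counter-model of $\alpha_t$ with probability $1/2$, independently of the others. In the two main theorems, $M_0$ does not depend on the signature, the operator, the state or the belief.

**Theorem 1 (Upper Bound).** *For every $\varepsilon>0$ there is an $M_0$ such that, under every soft decrement operator, every belief $\gamma$ of rank $k$ and depth $M\ge M_0$ satisfies*
$$\mathbb E\,\tau(\gamma)\le\min\Bigl\{2k,\ (2+\varepsilon)\frac{M}{\ln M}\Bigr\}.$$

**Theorem 2 (Lower Bound).** *For all $c\ge1$ and $\varepsilon>0$ there is an $M_0$ such that, under every soft decrement operator, every belief $\gamma$ of depth $M\ge M_0$ in a state of width at most $c\ln M$ satisfies*
$$\mathbb P\Bigl(\tau(\gamma)\ge(2-\varepsilon)\frac{M}{c\ln M}\Bigr)\ge1-\varepsilon .$$

We write $Z\sim z$ if $Z/z$ tends to $1$ in probability. The signature, the soft decrement operator and the state may all vary along the limit.

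**Corollary 1 (Lifetime Law).** *Let $\gamma$ have rank $k$ and depth $M\to\infty$.*

*(a) If the width is at most $\ln M$, then $\tau(\gamma)\sim 2M/\ln M$.*

*(b) If all layers above $L_0$ have the same size $b=O(\ln M)$, then $\tau(\gamma)\sim2\min\{k,\,M/\ln M\}$.*

*The same asymptotics hold for $\mathbb E\,\tau(\gamma)$.*

By (b), the conclusion of (a) fails for layers of size $c\ln M$ with any fixed $c>1$. In that range the naive estimate $2k$ is correct.

The informal reason for the law is this. Where layers have about $\rho$ members, a layer runs empty with probability roughly $e^{-\rho}$ per step, and it then disappears. So by time $t$ the layers have grown to size about $\ln t$, and half a layer becomes plausible in each step.

## 5 Specific Epistemic States

On a state of width one, for instance a linear order, rank and depth coincide. By Proposition 2 and Corollary 1, a belief of rank $k$ then takes $k$ steps to forget on purpose, but only about $2k/\ln k$ steps to forget by chance.

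The law also describes the belief set as a whole. Let $n$ be the number of implausible worlds of $\Psi$, and let $\sigma$ be the first time at which only tautologies are believed.

**Corollary 2 (Forgetting Curve).** *The following hold for soft decrement operators as $n\to\infty$.*

*(a) If the width is at most $\ln n$, then $\sigma\sim2n/\ln n$.*

*(b) For all but a vanishing fraction of the total preorders on $\Omega$, a state with that preorder has*
$$\sigma\sim\frac{2^{|\Sigma|+1}}{|\Sigma|\ln2}.$$

*(c) Let also $t\to\infty$, and put $N=\min\{n,\frac12t\ln t\}$. If the width is at most $\frac12\ln N$, then $|[\![\Psi_t]\!]\setminus[\![\Psi]\!]|\sim N$.*

Softness cannot be omitted.

*Example 2.* Moderate contraction [10] with a belief $\alpha$ adds the minimal counter-models to $L_0$. Above them it places the remaining counter-models and then the remaining models, each in their old order. It satisfies (DR8)–(DR13) on believed inputs, but it is not soft.

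From a state of width one it never creates a tie above $L_0$, so it makes at most one world plausible per step. Hence $\sigma\ge n$. Although this operator removes each input at once, it erases the belief set asymptotically more slowly than every soft decrement operator.

## 6 Discussion and Future Work

For states with thin layers, we determined the lifetime of a deep belief under random soft decrements, including the leading constant. To this order, the distinction between the two types of decrement operators has no effect. The uniform choice of inputs is a null model, and we make no claim that it describes human memory.

Three questions remain open. The first is the lifetime in states that mix thin and thick layers. The second is how fast an operator can forget if it satisfies (DR8)–(DR13) on believed inputs without being soft. The third concerns runs that mix decrements with improvements, where total ignorance is no longer absorbing.

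## A Proofs

The theorems rest on four lemmata. Lemma 1 shows that thin layers disappear early. Lemmata 2 and 3 show that this compression does not overshoot. Lemma 4 shows that hardly any layers disappear afterwards.

We use Hoeffding's inequality [5] in the following form: a sum of $u$ independent fair bits exceeds $u/2+z$ with probability at most $e^{-2z^2/u}$, and the same bound holds for falling below $u/2-z$.

### A.1 Single Steps

*Proof of Proposition 1.* Put $y=\kappa_\Psi-\xi\ge0$. We claim that $y(\omega)\le y(\omega')$ implies $\omega\le'\omega'$.

- If $\xi(\omega)=\xi(\omega')$, this is (DR8) or (DR9).
- If only $\omega$ is a counter-model, then $\kappa_\Psi(\omega)\le\kappa_\Psi(\omega')+1$, so (DR10) or (DR12) applies.
- If only $\omega'$ is a counter-model, then $\omega<\omega'$, so (soft) applies.

Hence the new rank is a nondecreasing function of $y$. The function $y$ takes the value $0$, and the new ranks form an interval starting at $0$. So we may take $\pi(i)=\max\{\kappa_{\Psi\circ\alpha}(\omega):y(\omega)\le i\}$ for $i\ge0$. ∎

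*Proof of Proposition 2.* The layers $L_0,\dots,L_{k-1}$ consist of models of $\gamma$. By (DR8), $\pi$ is injective on $\{0,\dots,k-1\}$, so it is the identity there. One step therefore lowers the least rank of a counter-model from $k$ to exactly $k-1$. ∎

### A.2 Thin Layers

Fix a soft decrement operator, a state and a rank $k\ge1$. Put $S=L_1\cup\dots\cup L_k$ and $M=|S|$. All estimates for $M\to\infty$ are uniform in these data. "With high probability" means with probability $1-o(1)$.

We generate the run by independent fair bits $\xi_t(\omega)$. The counter-models of $\alpha_t$ are the implausible worlds with $\xi_t(\omega)=1$. We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the bits before time $t$. For $x_t=\kappa_{\Psi_t}$, Proposition 1 gives nondecreasing maps $\pi_t$ with
$$x_{t+1}(\omega)=\pi_t\bigl(x_t(\omega)-\xi_t(\omega)\bigr),\qquad \pi_t(a)-\pi_t(b)\le(a-b)_+ .\tag{1}$$
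In particular, ranks never increase, and a positive rank drops whenever the bit is $1$.

Define a marker by $h_0=k$ and $h_{t+1}=\pi_t(h_t)$. Induction gives
$$x_0(\omega)\le k\ \Rightarrow\ x_t(\omega)\le h_t,\qquad x_0(\omega)\ge k\ \Rightarrow\ x_t(\omega)\ge h_t-t.\tag{2}$$
Let $m_t(i)$ be the number of worlds of $S$ with rank $i$ at time $t$. Put $J=\lfloor\sqrt{\ln M}\rfloor-2$, so that $e^{j^2}\le Me^{-4j}$ for $1\le j\le J$.

**Lemma 1.** *There is an absolute constant $j_*$ such that for $j_*\le j\le J$ there is a deterministic time $t_j\in(e^{(j-1)^2},e^{j^2}]$ with*
$$\mathbb E\,h_{t_j}\le\Bigl(1+\frac2j\Bigr)\frac M{j^2},\qquad \mathbb E\sum_{i=1}^{h_{t_j}}\bigl(j^2-m_{t_j}(i)\bigr)_+^2\le4M .$$

*Proof.* Let $j$ be large and $s=j^4$. The given time interval contains at least $e^{j^2}/(2s)$ consecutive windows of length $s$, and the marker drops by at most $M$ in total. So for some window $[t,t+s]$, the drop $d=h_t-h_{t+s}$ satisfies
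$$\mathbb E\,d\le2sMe^{-j^2}.$$
Put $t_j=t+s$, and denote the two expectations in the statement by $\bar h$ and $V$.

We compare the run with free motion. For $y\in I=\{s+1,\dots,h_t-t-s-1\}$, let $Y_y$ count the worlds with
$$x_t(\omega)-\xi_t(\omega)-\dots-\xi_{t+s-1}(\omega)=y.$$
These worlds belong to $S$ by (2). Let $\Pi_u=\pi_{t+u-1}\cdots\pi_t$ be the composition of the first $u$ maps of the window. Call $y\in I$ *clean* if $\Pi_s$ is injective on $[y-s-1,y+s+1]$. Exactly $d$ increments of $\Pi_s$ vanish on $[0,h_t]$, so at most $(2s+2)d$ elements of $I$ are not clean.

If $y$ is clean, every $\Pi_u$ with $u\le s$ is a translation on that interval. By induction on $u$:

- A world with $x_t\in[y,y+s]$ has $x_{t+u}=\Pi_u(x_t-\xi_t-\dots-\xi_{t+u-1})$.
- A world with $x_t<y$ has $x_{t+u}\le\Pi_u(y-1)$.
- A world with $x_t>y+s$ has $x_{t+u}\ge\Pi_u(y+s+1-u)$.

So layer $\Pi_s(y)$ at time $t_j$ consists of exactly the worlds counted by $Y_y$. Since layers are nonempty, at most $(2s+2)d$ elements of $I$ have $Y_y=0$. Moreover, all but at most $(2s+2)d+t+2s+1$ of the ranks $1,\dots,h_{t_j}$ have the form $\Pi_s(y)$ with $y$ clean.

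Under $\mathbb P_t$, the variable $Y_y$ is a sum of independent Bernoulli variables. Their parameters are at most $\max_i\binom si2^{-s}\le s^{-1/2}=j^{-2}$. We claim that
$$\mathbb E_t(j^2-Y_y)_+^2\le2j^2+j^4e^{j^2-j+1}\,\mathbb P_t(Y_y=0).$$
If the mean of $Y_y$ is at most $j^2-j$, then $1-p\ge e^{-p-p^2}$, valid for $0\le p\le\frac12$, gives $\mathbb P_t(Y_y=0)\ge e^{-(j^2-j+1)}$. The claim follows. Otherwise, discard summands until the mean lies in $[j^2-j,j^2]$. The remaining sum $Y'\le Y_y$ has $\mathbb E_t(j^2-Y')^2\le j^2+\operatorname{Var}Y'\le2j^2$, and the claim follows again.

We sum over $y\in I$ and charge $j^4$ to each exceptional rank. This gives
$$\begin{aligned}V&\le2j^2(\bar h+\mathbb E\,d)+j^4\bigl(e^{j^2-j+1}+1\bigr)(2s+2)\,\mathbb E\,d+j^4(t+2s+1)\\&\le2j^2\bar h+O(j^{12}e^{-j})M\ \le\ 2j^2\bar h+M.\end{aligned}$$
Finally, $j^2\le m+j+(j^2-m)_+^2/(4j)$ holds for all $m\ge0$. Summing over the ranks yields $j^2\bar h\le M+j\bar h+V/(4j)$. Hence $(j^2-\frac32j)\bar h\le(1+\frac1{4j})M$, and both assertions follow for large $j$. ∎

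Note that $J^2=(1-o(1))\ln M$, that $t_J=M^{1-o(1)}$, and that $t_J=o(M/\ln M)$.

*Proof of Theorem 1.* Take a counter-model $\omega$ of $\gamma$ of rank $k$. By (1), from time $t$ on it needs at most $2x_t(\omega)$ further steps in conditional expectation to reach rank $0$. For $t=0$ this gives $\mathbb E\,\tau(\gamma)\le2k$. For $t=t_J$, (2) and Lemma 1 give
$$\mathbb E\,\tau(\gamma)\le t_J+2\,\mathbb E\,h_{t_J}\le(2+o(1))M/\ln M.\qquad∎$$

For later use, put $D_t(r)=\frac1r\sum_{i=1}^{h_t}(r-m_t(i))_+^2$. Lemma 1 implies
$$\mathbb E\,D_{t_j}(r)\le\frac Mr\Bigl(8+\frac{4(r-j^2)^2}{j^2}\Bigr)\qquad\text{for }r\ge j^2.\tag{3}$$
This quantity enters through the following inequality, where $0\ln0=0$:
$$m\ln z\le r(z-1)+(r-m)_+^2/r\qquad\text{for }0\le z\le1,\ m\ge0.\tag{4}$$
For $m\ge r$ it follows from $\ln z\le z-1$. For $m<r$, the maximum of $m\ln z-r(z-1)$ is $m\ln(m/r)-m+r\le(r-m)^2/r$.

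### A.3 Histories

We will fix in advance where positions are merged, so that the worlds can be treated independently, and then sum over all possibilities.

Start at some time with a marker $g$ equal to the current value of $h$. Let it move by $g_{t+1}=\pi_t(g_t-\zeta_t)$, where $\zeta_t\in\{0,1\}$ is a deterministic sequence. For $\zeta\equiv0$ this is the marker $h$.

Consider one step, from $g\ge1$ to $g'$. The fibres of $\pi_t$ cut $\{0,\dots,g-\zeta\}$ into intervals $B_0,\dots,B_{g'}$. By (DR8) and (DR9), there are $p_l\in B_l$ and $q_l\in B_l+1$, with $p_0=0$, such that:

- every model of $\alpha_t$ with rank in $B_l$ has rank $p_l$;
- every counter-model of $\alpha_t$ with rank in $B_l+1$ has rank $q_l$.

Take the least possible values. We call $(B_l,p_l,q_l)_l$ the *shape* of the step. Its *merges* are the elements of the intervals $B_l$ other than their minima, so their number is $g-\zeta-g'$. If $g=0$, there is one trivial shape, without merges.

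A given set of $d$ merges belongs to at most $\prod_l|B_l|^2\le4^d$ shapes. Therefore, for given $g$ and $\zeta$ and all $z_i\ge0$,
$$\sum_{\text{shapes}}\ \prod_{\text{merges }i}z_i\le\prod_{i=1}^g(1+4z_i).\tag{5}$$

For a shape $\theta$ and $f:\{0,\dots,g'\}\to[0,\infty)$, put $f^0(p_l)=f^1(q_l)=f(l)$. If $\zeta=1$, put also $f^0(g)=1$. All other values of $f^0$ and $f^1$ are $0$. Define
$$K_\theta f(0)=f(0),\qquad K_\theta f(i)=\tfrac12\bigl(f^0(i)+f^1(i)\bigr)\quad(1\le i\le g).$$

We track the worlds of $S$, but discard a world if it has rank $g\ge1$ and bit $0$ in a step with $\zeta=1$. Tracked worlds are thus never above the marker.

A *history* is a possible sequence $H=(\theta_1,\dots,\theta_u)$ of shapes from the starting time $t$. We identify it with the event that it occurs, and put $K_H=K_{\theta_1}\cdots K_{\theta_u}$. Then
$$\mathbb E_t\Bigl[\mathbf 1_H\prod_{\omega\text{ still tracked}}f(x_{t+u}(\omega))\Bigr]\le\prod_{i=0}^{h_t}\bigl(K_Hf(i)\bigr)^{m_t(i)}.\tag{6}$$
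Indeed, if a step has shape $\theta$, then a tracked world of rank $i\ge1$ with bit $\xi$ contributes the factor $f^\xi(i)$. A world of rank $0$ contributes $f(0)$. We drop the indicator of the shape and average over the independent bits, which gives the factors $K_\theta f(i)$. Doing this from the last step back to the first proves (6).

### A.4 Thick Layers

Fix $c\ge1$ and put $R=c\ln M$. For $m\ge0$ let
$$\varphi(m)=\max_{z\ge1}\bigl(m\ln z-R(z-1)\bigr).$$
The maximum is attained at $z=\max\{1,m/R\}$. This is the upper-tail rate function of a Poisson variable with mean $R$. Its use below is in the spirit of the entropy methods for particle systems [6]. With $a_t=(t+1)/2$, define
$$\Phi_t=a_t\,\varphi\bigl(m_t(0)/a_t\bigr)+\sum_{i=1}^{h_t}\varphi(m_t(i)).$$

**Lemma 2.** *If $0<r\le R$ and $u\le e^r$, then*
$$\mathbb E_t\Phi_{t+u}\le\Phi_t+D_t(r)+\frac{ru}2+\frac Mr+\bigl(4+\ln(1+r)\bigr)h_t .$$

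*Proof.* Take $\zeta\equiv0$, so that no world is discarded. Write $h=h_t$ and
$$\psi(z)=\max\{r(z-1),\,R(z-1)\}.$$
Fix a history $H$ with final marker $h'$, and a possible value $m'$ of $m_{t+u}$. Let $\Phi'$ be the resulting value of $\Phi_{t+u}$. Choose $f(0)=\max\{1,m'(0)/(Ra_{t+u})\}$ and $f(l)=\max\{1,m'(l)/R\}$ for $l\ge1$. Then
$$\sum_{l=0}^{h'}m'(l)\ln f(l)=\Phi'+a_{t+u}\psi(f(0))+\sum_{l=1}^{h'}\psi(f(l)).\tag{7}$$

Put $\tilde f=K_Hf$, so that $\tilde f(0)=f(0)\ge1$. We use the definition of $\varphi$ where $\tilde f\ge1$, and (4) where $\tilde f<1$. This gives
$$\sum_{i=0}^hm_t(i)\ln\tilde f(i)\le\Phi_t+D_t(r)+a_t\psi(f(0))+\sum_{i=1}^h\psi(\tilde f(i)).\tag{8}$$

On $[0,\infty)$ the function $\psi+r$ is convex and nonnegative, and it vanishes at $0$. Among the values $f^0(i),f^1(i)$ with $i\ge1$ in one step, each $f(l)$ with $l\ge1$ is used at most twice, and $f(0)$ at most once. By convexity, applying $K_\theta$ raises the sum of $\psi+r$ over the positive ranks by at most $\frac12(\psi(f(0))+r)$. After $u$ steps,
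$$\sum_{i=1}^h\psi(\tilde f(i))\le\sum_{l=1}^{h'}\psi(f(l))+\frac u2\psi(f(0))+\frac{ru}2-r(h-h').\tag{9}$$
Since $a_{t+u}=a_t+u/2$, the relations (6)–(9) combine to
$$\mathbb P_t(H,\ m_{t+u}=m')\,e^{\Phi'}\le e^{\Phi_t+D_t(r)+ru/2}\,e^{-r(h-h')}.$$

We sum this over $m'$ and $H$. The vector $m'$ is determined by $m'(1),\dots,m'(h')$, whose sum is at most $M$. The number of such vectors is at most
$$e^{M/r}(1-e^{-1/r})^{-h'}\le e^{M/r}(1+r)^h.$$
The history has $h-h'$ merges in total, so (5) gives
$$\sum_He^{-r(h-h')}\le(1+4e^{-r})^{hu}\le e^{4h}.$$
Thus $\ln\mathbb E_te^{\Phi_{t+u}}$ is at most the asserted bound, and Jensen's inequality completes the proof. ∎

**Lemma 3.** *If the width is at most $R$, then for every fixed $\varepsilon>0$ we have $h_{t_J}\ge(1-\varepsilon)M/R$ with high probability.*

*Proof.* We first treat bounded times. Let $G(m)=(m-R)_+^2$, and define $W_t$ like $\Phi_t$, with $G$ in place of $\varphi$. Then $W_0=0$. Since $\varphi'(m)=(\ln(m/R))_+\le(m-R)_+/R$, we have $\Phi_t\le W_t/(2R)$.

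Let $b_i^0$ and $b_i^1$ count the worlds of $S$ with rank $i\ge1$ and bit $0$ or $1$, respectively. Then $m_{t+1}(l)=b^0_{p_l}+b^1_{q_l}$ for $l\ge1$, and $m_{t+1}(0)=m_t(0)+b^1_{q_0}$. The function $G$ is convex and $G'$ is $2$-Lipschitz, so
$$W_{t+1}\le a_tG\bigl(m_t(0)/a_t\bigr)+\sum_{i\ge1}\frac{G(2b_i^0)+G(2b_i^1)}2\le W_t+\sum_{i\ge1}(b_i^0-b_i^1)^2 .$$
The last sum has expectation at most $M$. Hence $\mathbb E\,\Phi_t\le tM/(2R)$.

Next, for $j_*\le j<J$, apply Lemma 2 from $t_j$ to $t_{j+1}$ with $r=(j+1)^2\le R$. Here $u\le e^r\le Me^{-4(j+1)}$. Lemma 1 and (3) give
$$\mathbb E\,\Phi_{t_{j+1}}\le\mathbb E\,\Phi_{t_j}+O\bigl(M\ln j/j^2\bigr).$$
So for every fixed $j_0\ge j_*$,
$$\frac{\mathbb E\,\Phi_{t_J}}M\le\frac{e^{j_0^2}}{2R}+O\Bigl(\frac{\ln j_0}{j_0}\Bigr).$$
Letting first $M$ and then $j_0$ tend to infinity shows that $\mathbb E\,\Phi_{t_J}=o(M)$.

Finally, take $z=1+\varepsilon$ in the definition of $\varphi$ and sum over the ranks. This gives
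$$M\ln(1+\varepsilon)\le\Phi_{t_J}+\varepsilon R\,(h_{t_J}+a_{t_J}).$$
We have $Ra_{t_J}=o(M)$ and $\ln(1+\varepsilon)\ge\varepsilon(1-\varepsilon/2)$. The claim follows by Markov's inequality. ∎

### A.5 Late Merges

The term $ru/2$ in Lemma 2 is too large when $u$ has order $M/\ln M$. For this last period we use a marker that descends slightly faster than the worlds do.

Fix $\eta<\frac14$ such that $1/\eta$ is a positive even integer, and put $v=\frac12+\eta$. Start with $g_{t_J}=h_{t_J}$ and $\beta_{t_J}=1$. Choose $\zeta_t\in\{0,1\}$ such that
$$\beta_{t+1}=\beta_t+\zeta_t-v\in(0,1].$$
Every $\beta_t$ is a multiple of $\eta$, so $\beta_t\ge\eta$. The sum of any $u$ consecutive values $\zeta_t$ differs from $vu$ by at most $1$.

**Lemma 4.** *Let $u\le2M/\ln M$, and let $X$ be the total number of merges in the history of this marker from $t_J$ to $t_J+u$. Then $\mathbb E\,X=o(M/\ln M)$.*

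*Proof.* The function $F(y)=(1-e^{-8\eta y})_+$ is nondecreasing. Since $e^{-8\eta^2}\cosh(4\eta)\le1$, it satisfies
$$\tfrac12\bigl(F(y+v)+F(y+v-1)\bigr)\ge F(y).\tag{10}$$
For a step from $(g,\beta)$ to $(g',\beta')$, put
$$\chi(i)=F(g-i+\beta),\qquad\chi'(l)=F(g'-l+\beta'),\qquad w(i)=\tfrac12\bigl(\chi(i)+\chi(i+1)\bigr).$$
Let $f$ take values in $[0,1]$, with $f(0)=1$. Then $K_\theta f$ has the same properties. We claim that
$$\sum_{i=1}^g\chi(i)\bigl(1-K_\theta f(i)\bigr)\ge\sum_{l=1}^{g'}\chi'(l)\bigl(1-f(l)\bigr)+\sum_{\text{merges }i}w(i).\tag{11}$$

This is trivial for $g=0$. Otherwise, we have $\chi(g+1)=0$, and $f^0(g)=1$ if $\zeta=1$. So the left side equals
$$\frac12\sum_{i=1}^{g-\zeta}\chi(i)\bigl(1-f^0(i)\bigr)+\frac12\sum_{i=1}^{g-\zeta+1}\chi(i)\bigl(1-f^1(i)\bigr).$$
Consider an interval $B_l=[a,b]$. There are $g'-l$ later intervals, so $g-\zeta-b\ge g'-l$. Equivalently, $g-b+\beta\ge(g'-l+\beta')+v$. Since $p_l\le b$ and $q_l\le b+1$, (10) gives $\frac12(\chi(p_l)+\chi(q_l))\ge\chi'(l)$. The terms with indices $p_l$ and $q_l$ therefore supply the first sum on the right of (11).

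The function $f^0$ vanishes on $B_l\setminus\{p_l\}$, and $f^1$ vanishes on $(B_l+1)\setminus\{q_l\}$. Since $\chi$ is nonincreasing, these indices contribute at least $\sum_{i=a+1}^bw(i)$. This proves (11).

Let $w(H)$ be the total weight of the merges of a history $H$. We iterate (11), starting from the constant function $\mathbf 1$, and use $\chi\le1$. This gives $\sum_{i\ge1}(1-K_H\mathbf 1(i))\ge w(H)$. By (4) and (6), for every $r>0$,
$$\mathbb P_{t_J}(H)\le\exp\bigl(D_{t_J}(r)-r\,w(H)\bigr).$$

Fix $\delta>0$ and take $r=(1+2\delta)\ln M$. Since $w(i)\ge F(g-i-1)$, there is a constant $C=C(\eta,\delta)$ such that, in each step, $(1+\delta)w(i)\ge1$ for all but at most $C$ indices $i\le g$. Using (5) and $g\le M$, we obtain for the random history $\mathbf H$
$$\mathbb E_{t_J}M^{\delta w(\mathbf H)}\le e^{D_{t_J}(r)}\sum_HM^{-(1+\delta)w(H)}\le e^{D_{t_J}(r)}\,(5^Ce^4)^u .$$
By (3), $\mathbb E\,D_{t_J}(r)\le20\delta^2M$ for large $M$. Jensen's inequality now gives
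$$\delta\ln M\cdot\mathbb E\,w(\mathbf H)\le20\delta^2M+o(M).$$
Every merge has weight at least $F(\eta)/2$. Hence $\limsup\,(\ln M/M)\,\mathbb E\,X\le40\delta/F(\eta)$, and $\delta$ was arbitrary. ∎

*Proof of Theorem 2.* Choose $\eta$ as above with $8\eta<\varepsilon$. Put $u=\lfloor(2-8\eta)M/R\rfloor$ and $T=t_J+u$, so that $T\le M$ for large $M$. It suffices to show that, with high probability, every world of initial rank at least $k$ has positive rank at time $T$.

We have $g_T\ge h_{t_J}-vu-1-X$ and $vu\le(1-2\eta)M/R$. By Lemmata 3 and 4, with high probability $g_T\ge\eta M/R$.

Let $x_0(\omega)\ge k$ and put $\Delta_t=g_t-x_t(\omega)$. By (2) we have $\Delta_{t_J}\le t_J$, and by (1) we have $\Delta_{t+1}\le(\Delta_t+\xi_t(\omega)-\zeta_t)_+$. Hence
$$\Delta_T\le t_J+1+\max_{t_J\le t\le T}\ \sum_{s=t}^{T-1}\bigl(\xi_s(\omega)-\tfrac12\bigr).$$
By Hoeffding's inequality, the maximum exceeds $M^{2/3}$ with probability at most $Me^{-2M^{1/3}}$. Also $t_J+1+M^{2/3}=o(M/R)$. So for any fixed set of at most $2M^2$ such worlds, with high probability all of them have positive rank at time $T$.

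This finishes the proof if there are at most $2M^2$ implausible worlds. Otherwise, let $k'$ be least such that $M'=|L_1|+\dots+|L_{k'}|\ge M^2$. Then $M'\le M^2+R\le2M^2$, so the worlds with initial ranks $k,\dots,k'$ are covered.

For the remaining worlds, apply Lemma 3 with $k'$ in place of $k$. Its time $t'$ satisfies $t'=(M')^{1-o(1)}\ge T$ and $t'=o(M'/\ln M')$. So with high probability its marker exceeds $t'$ at time $t'$. By (2), every world of initial rank at least $k'$ then has positive rank at time $t'$, and hence at time $T$. ∎

### A.6 The Corollaries

We use the following observation. Let $Z\ge0$ satisfy $\mathbb E\,Z\le1+o(1)$, and let $\mathbb P(Z<1-\varepsilon)\to0$ for every $\varepsilon>0$. Then
$$\mathbb E|Z-1|=\mathbb E\,Z-1+2\,\mathbb E(1-Z)_+\to0.$$

*Proof of Corollary 1.* Part (a) follows from the observation, Theorem 1, and Theorem 2 with $c=1$.

In (b) we have $k=M/b$. By passing to subsequences we may assume that $b/\ln M$ converges, say to $c_0$. Now apply the observation, Theorem 1, and Theorem 2 with $c$ slightly larger than $\max\{1,c_0\}$. ∎

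*Proof of Corollary 2.* (a) Let $k$ be the largest rank, so that $M=n$. Corollary 1 gives the lower bound on $\sigma$. Lemmata 1 and 3 and the observation give $h_{t_J}\sim n/\ln n$. By Hoeffding's inequality, with high probability every world of $S$ receives at least $(1+\varepsilon)n/\ln n$ bits $1$ in the next $\lceil(2+4\varepsilon)n/\ln n\rceil$ steps. By (1) and (2), all ranks are then $0$.

(b) Let $\nu=|\Omega|$, and let $A_\nu$ be the number of total preorders on $\nu$ elements. Counting those with a one-element bottom layer shows that $A_\nu\ge\nu A_{\nu-1}$. Hence at most
$$\nu\binom\nu lA_{\nu-l}\le\nu A_\nu/l!$$
preorders have a layer of size $l$. The sum of $\nu/l!$ over $l>\frac12\ln\nu$ tends to $0$. So for almost all preorders every layer, including $L_0$, has at most $\frac12\ln\nu$ members. Then (a) applies with $n=(1-o(1))2^{|\Sigma|}$.

(c) Define the depth of an implausible world as the depth of the belief whose only counter-model it is. There are $(1-2\varepsilon-o(1))N$ worlds with depth in $[\varepsilon N,(1-\varepsilon)N]$. Corollary 1(a) applies uniformly to them, and $2N/\ln N\le t$. So each of them is plausible at time $t$ with high probability. By Markov's inequality, with high probability all but $o(N)$ of them are. This proves the lower bound.

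The upper bound $(1+\varepsilon)N$ is trivial unless $(1+\varepsilon)N\le n$, and in that case $N=\frac12t\ln t$. Let $k$ be least with $|L_1|+\dots+|L_k|\ge(1+\varepsilon)N$, and let the counter-models of $\gamma$ be all worlds of rank at least $k$. Corollary 1(a) gives $\tau(\gamma)\sim(1+\varepsilon)t$. So with high probability only worlds from $L_1,\dots,L_{k-1}$ have become plausible by time $t$, and there are fewer than $(1+\varepsilon)N$ of these. ∎
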